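\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\geq}{\geqslant}\renewcommand{\leq}{\leqslant}
\newcommand{\sm}{\setminus}\newcommand{\sub}{\subseteq}
\newcommand{\up}{^{\scriptscriptstyle\wedge}}\newcommand{\dn}{^{\scriptscriptstyle\vee}}
\newcommand{\X}{\mathsf X}\newcommand{\Z}{\mathsf Z}

\title{\sc Quantoids and ideal quantum secret sharing\\ beyond classical and stabilizer schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ideal pure-state quantum secret sharing schemes give rise to selfdual matroids. These matroids need not be almost entropic. As a consequence, there is an access structure for which a quantum secret of suitable dimension is shared perfectly, with shares of the same dimension, while the information ratios of classical schemes and of perfect stabilizer schemes are bounded away from one. The proof rests on an exact expansion theorem. If omitting one element turns an integer polyquantoid into an interior point of the classical almost entropic cone, then a multiple of its free expansion is the entropy function of a pure state. In addition, free expansions of all almost entropic integer polyquantoids are almost entropic, which answers a question of Mat\'u\v s.
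\end{abstract}

\section{Introduction}

A polymatroid $(N,h)$ is given by a nondecreasing submodular function $h$ on the subsets of a finite set $N$ with $h(\emptyset)=0$. Mat\'u\v s \cite{M} replaced monotonicity by the symmetry $e(I)=e(N\sm I)$ and called the resulting pairs $(N,e)$ \emph{polyquantoids}. The integer ones with values at most one on singletons are \emph{quantoids}, in analogy with matroids. Shannon entropies of the subvectors of a finite-valued random vector form a polymatroid. Von Neumann entropies of the reductions of a finite-dimensional pure state form a polyquantoid. Such functions are \emph{entropic} and their limits \emph{almost entropic}. In both settings the limits fill a closed convex cone \cite{ZY,Pip}. Logarithms are binary, and $h(i|J)$ abbreviates $h(i\cup J)-h(J)$.

By \cite[Theorem~1]{M}, the mappings
\[
 e\up(I)=e(I)+\sum_{i\in I}e(i)\,,\qquad h\dn(I)=h(I)-\tfrac12\sum_{i\in I}h(i)
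\]
identify the polyquantoids with the tight selfdual polymatroids. A matroid is of this kind when the complements of its bases are bases.

A quantum secret sharing scheme is \emph{perfect} if the authorized sets of shares recover the secret exactly and all other sets learn nothing about it. It is \emph{ideal} if, moreover, each share has the dimension of the secret. The access structure of an ideal pure-state scheme without redundant shares comes from a selfdual matroid \cite[Theorem~3]{M}. In the other direction, a selfdual matroid that is representable over a finite field yields an ideal stabilizer scheme \cite{SR}, and also an ideal classical scheme. This leaves open whether quantum states can share a secret ideally in an access structure where random variables cannot.

Theorem~\ref{T:main} shows that they can. It provides a selfdual matroid that is not almost entropic and yet has ideal quantum schemes, for secrets of a suitable dimension. In every classical scheme for the same access structure, even with small errors, some share exceeds the secret by a fixed factor. The same holds for perfect stabilizer schemes.

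The states are found through free expansions. Section~\ref{S:limit} treats the limiting problem posed at the end of \cite{M}, see Theorem~\ref{T:limit}. Ideal schemes tolerate no error, and the subsequent sections use different methods. A marginal problem is solved in Section~\ref{S:marg}. It is applied in Section~\ref{S:codes} to approximate Shannon entropy functions by nonlinear binary codes that have exact information sets. Section~\ref{S:states} turns the codes into states. In Section~\ref{S:exact}, these states are assembled to represent exactly the free expansions of the integer polyquantoids that come from the interior of the classical cone, see Theorem~\ref{T:exact}. Secret sharing is the subject of Section~\ref{S:sss}, and earlier work is discussed in Section~\ref{S:disc}.

\section{Expansions in the limit}\label{S:limit}

For an integer polymatroid $(N,h)$, take disjoint sets $\phi(i)$ of cardinalities $h(i)$. For an integer polyquantoid $(N,e)$, take disjoint sets $\psi(i)$ of cardinalities $e(i)$. Let $\phi(J)$ and $\psi(J)$ denote their unions over $i\in J$. The \emph{free expansions} are the matroid on $\phi(N)$ and the quantoid on $\psi(N)$ with the rank functions
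\[
 h_\phi(K)=\min_{J\sub N}\big[h(J)+|K\sm\phi(J)|\big]\,,\qquad
 e_\psi(K)=\min_{J\sub N}\big[e(J)+|K\vartriangle\psi(J)|\big]\,.
\]

\begin{theorem}\label{T:limit}
Free expansions of almost entropic integer polyquantoids are almost entropic.
\end{theorem}

\begin{proof}
Elements of rank zero can be merged with other elements, so let there be none. The expansion results from replacing the elements $i$ by the sets $F=\psi(i)$ one at a time, according to
\[
 e^*(I\cup K)=\min\big\{e(I)+|K|,\ e(I\cup i)+|F\sm K|\big\}\,,\qquad I\sub N\sm i,\ K\sub F\,.
\]
It suffices to prove that $e^*$ is almost entropic whenever $e$ is.

Take $n$ copies of a pure state whose entropy function is within $\delta>0$ of $e$. Project the system $i$ to its $\delta$-typical subspace and normalize. Embed this subspace into $|F|$ systems of dimension $D=\lceil 2^{n(1+2\delta)}\rceil$ and apply to them a Haar random unitary. The projection moves the state by $o(1)$, and thus the entropies by $o(n)$, owing to the Fannes inequality. By subadditivity and the triangle inequality, the entropy of $I\cup K$ is at most $n[e^*(I\cup K)+O(\delta)]$ for large $n$.

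For the opposite bound, fix $I$ and project also $I$ and $I'=N\sm(I\cup i)$ to their typical subspaces. The three projections act on different systems. The new state $\rho$ is therefore $o(1)$-close to the previous one for every unitary, and its reductions to $I$ and $I'$ have eigenvalues at most $2^{-n(e(I)-3\delta)}$ and $2^{-n(e(I')-3\delta)}$, respectively. The second moments of the Haar measure give, as in \cite{ADHW},
\[
 \mathbb E\operatorname{tr}\rho_{I\cup K}^2\leq D^{-|K|}\operatorname{tr}\rho_I^2+D^{-|F\sm K|}\operatorname{tr}\rho_{I'}^2\,.
\]
Here $e(I')=e(I\cup i)$, and the entropy of a state $\sigma$ is at least $-\log\operatorname{tr}\sigma^2$. By the Markov and Fannes inequalities, a single unitary makes the entropy of $I\cup K$ in the original state at least $n[e^*(I\cup K)-O(\delta)]$ for all $I$ and $K$. It remains to divide by $n$ and let $\delta\to0$.
\end{proof}

\section{A marginal problem}\label{S:marg}

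Let $L$ have at most $d$ elements and $T\geq d$. For each \emph{slot} $t\in\{1,\dots,T\}$, let $Z_t$ be a nonempty finite set of tuples $z_t=(z_{t,i})_{i\in L}$. Let $R_i$, $i\in L$, be nonempty finite sets. Draw $z\in\prod_tZ_t$, sets $S_i$ of $d$ slots and elements $r_i\in R_i$, all uniformly and independently. The \emph{view} of $i$ is
\[
 v_i=\big(S_i,\ (z_{t,i})_{t\notin S_i},\ r_i\big)\,.
\]
Thus, the slots in $S_i$ are erased. For $K\sub L$, let $\mu_K$ be the distribution of $v_K=(v_i)_{i\in K}$ and $\Delta_K$ its support. Marginals of real functions on $\Delta_K$ are defined by summation. A family of functions $g_K$ on $\Delta_K$, $K\subsetneq L$, is \emph{consistent} if $g_J$ is the marginal of $g_K$ for $J\sub K$. Its \emph{extension} is a function on $\Delta_L$ with these marginals.

\begin{lemma}\label{L:marg}
There is a number $c$, depending only on $T$ and $d$, such that for any consistent family the following holds.

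(i) If $|g_K|\leq\eta\mu_K$ for all $K$, then some extension $g$ satisfies $|g|\leq c\eta\mu_L$.

(ii) If all $g_K$ are integer, then every extension differs from an integer extension pointwise by at most $\binom Td^{d}\max_t|Z_t|^{d^2}\prod_i|R_i|$.
\end{lemma}

\begin{proof}
For $v\in\Delta_K$, the points $z$ compatible with $v$ form a product $Z(v)=\prod_tZ_t(v)$. The probability of the pair $(v,z)$ is $\mu(v,z)=\mu_K(v)/|Z(v)|$. A \emph{cell} of degree $k\geq0$ over $v$ is a tuple $\sigma=(\sigma_t)$ of nonempty sequences in the sets $Z_t(v)$, of total length $T+k$. Choosing one entry from each sequence gives a \emph{corner} of $\sigma$. There are at most $2^k$ choices. Let $\nu(\sigma,z)$ count those that give $z$.

Let $\mathcal C_{K,k}$ consist of the real linear combinations of such pairs $(v,\sigma)$, and $\mathcal C_{K,-1}$ of the functions on $\Delta_K$. These spaces are normed by
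\[
 \|g\|=\max_{v,z}\frac1{\mu(v,z)}\sum_\sigma\nu(\sigma,z)\,|g(v,\sigma)|
 \qquad\text{and}\qquad \|g\|=\max_v\frac{|g(v)|}{\mu_K(v)}\,,
\]
respectively. Four kinds of operators are used.

For a fixed $v$, the cells span the tensor product of the standard chain complexes of the sets $Z_t(v)$, in which the boundary of a sequence is the alternating sum of its one-entry deletions. Let $\partial$ be the boundary of the product, with $\partial(v,z)=v$ in degree $0$ and $\partial=0$ in degree $-1$.

Let $H_t$ prepend a uniformly distributed element of $Z_t(v)$ to a sequence. Let $U_t$ replace a sequence of length one by such an element and annihilate longer sequences. Put
\[
 H=\sum_tU_1\otimes\dots\otimes U_{t-1}\otimes H_t\otimes1\otimes\dots\otimes1\,,
\]
and in degree $-1$ let $Hv$ be the average of $(v,z)$ over $Z(v)$. In a single slot $\partial H_t+H_t\partial=1-U_t$, so telescoping gives $\partial H+H\partial=1$.

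For $i\in K$, the operator $\pi_i$ forgets $v_i$. It commutes with $\partial$.

For $i\notin K$ and $0\leq k\leq d$, the operator $\iota_i$ adds a view $v_i$. Its set $S_i$ is chosen, depending on $\sigma$ alone, to contain all slots where $\sigma_t$ has more than one entry. Its entries in the other slots are read from $\sigma$, and $r_i$ is uniform. Then $\pi_i\iota_i=1$, and $\pi_j\iota_i=\iota_i\pi_j$ for $j\in K$.

In degrees at most $d$, the norms of all these operators are bounded in terms of $T$ and $d$. Indeed, $\partial$ produces boundedly many faces, whose corners are corners of $\sigma$. The operator $\pi_i$ maps $\mu$ to its marginal. The norm of $\iota_i$ is at most $\binom Td$. Each corner produced by $H$ arises from an old one by resampling an initial segment of slots within $Z(v)$, and resampling preserves $\mu(v,\cdot)$. If fixed elements of $Z_t(v)$ and $R_i$ are used instead of the uniform ones, then the identities stay valid and all operators preserve integrality.

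The following claim is proved by induction on $|J|$. \emph{Let $J\sub K$ and $k+1+|J|\leq d$. If $g\in\mathcal C_{K,k}$ is annihilated by $\partial$ and by $\pi_i$, $i\in J$, then $g=\partial G$ for some $G$ annihilated by $\pi_i$, $i\in J$.} For $J=\emptyset$, take $G=Hg$. To pass from $J$ to $J\cup j$, take the $G$ provided for $J$. Then $\pi_jG$ is annihilated by $\partial$ and by $\pi_i$, $i\in J$. Hence $\pi_jG=\partial F$, where $F\in\mathcal C_{K\sm j,k+2}$ is annihilated by these $\pi_i$. The chain $G-\partial\iota_jF$ is as required. By construction, $G$ can be taken either with $\|G\|/\|g\|$ bounded in terms of $T$ and $d$, or integer when $g$ is integer.

An extension is now built from the zero function, going through the sets $K\subsetneq L$ by increasing cardinality. The difference between $g_K$ and the marginal of the current function is annihilated by all $\pi_i$, $i\in K$. Write it as $\partial G$, by the claim with $J=K$ and $k=-1$, and add $\partial\big(\prod_{i\in L\sm K}\iota_i\big)G$ to the current function. This corrects the marginal to $K$ and does not change the marginals to sets not containing $K$. Assertion (i) follows, and so does the existence of an integer extension in (ii).

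By the claim with $J=K=L$, any extension differs from the integer one by $\partial G$, where $G(\cdot,z)$ has zero marginals for each $z$. The views compatible with $z$ form a product of sets of cardinalities $\binom Td|R_i|$. On this product, the functions with zero marginals are spanned by the tensor products $\bigotimes_i(1_{v_i}-1_{v_i^0})$ with $v_i^0$ fixed. Rounding the coefficients changes $G$ pointwise by at most $\binom Td^d\prod_i|R_i|$. Since at most $d^2$ slots are erased, each $v\in\Delta_L$ is compatible with at most $\max_t|Z_t|^{d^2}$ points $z$. This proves (ii).
\end{proof}

\section{Codes with information sets}\label{S:codes}

Let $C\sub\prod_{i\in N}\{0,1\}^{\Sigma_i}$ be nonempty and $Y=(Y_i)$ be uniform on $C$. Sets $\Sigma_{i,J}\sub\Sigma_i$, $J\sub N\sm i$, with $\Sigma_{i,\emptyset}=\Sigma_i$, are \emph{information sets} of the code $C$ if, given $Y_J$, the bits of $Y_i$ in $\Sigma_{i,J}$ are jointly uniform and determine $Y_i$. The entropy function $f$ of $Y$ then satisfies $f(i|J)=|\Sigma_{i,J}|$. By the chain rule, any random vector with this property is uniform on its support.

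To \emph{share} a binary word among a set of elements means to give them words that are uniformly random subject to having the given word as their sum modulo two.

\begin{theorem}\label{T:codes}
Every almost entropic polymatroid $(N,h)$ is a limit of functions $f/M$, where $M$ is a positive integer and $f$ is the entropy function of a code with information sets.
\end{theorem}

\begin{proof}
It can be assumed that $h$ is the entropy function of a distribution with rational probabilities. Fix $\delta>0$ and $T\geq d=|N|$, and let $n$ tend to infinity through multiples of the denominators. Below, $O(n)$ stands for a quantity that is bounded, for large $n$, by $n$ times a constant independent of $T$ and $\delta$. The terms $o(1)$ are uniform over all values of the variables.

\emph{Step 1: approximate information sets.} Let $\xi=(\xi_i)$ be uniform on the sequences of length $n$ whose joint type is the given distribution. Then $\xi_K$ is uniform on $2^{nh(K)+O(\log n)}$ values. The numbers $a_{i,J}=\max\{0,\lfloor n(h(i|J)-\delta)\rfloor\}$ do not increase with $J$. Assign to each value of $\xi_i$ a binary \emph{name} of length $a_{i,\emptyset}$. The names can be chosen so that, given any value of $\xi_J$, the prefix of length $a_{i,J}$ of the name of $\xi_i$ is uniform up to a factor $1+o(1)$. Independent random names have this property, because the Chernoff bound makes each of the $2^{O(n)}$ requirements fail with doubly exponentially small probability.

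Take independent copies of $\xi$ in $T$ slots. Let $v_i$ consist of a random set $S_i$ of $d$ slots, the values of $\xi_i$ in the other slots, and $d$ independent uniform words that serve as names in the erased slots. Let $W_{i,J}$ be the list of the $T$ prefixes of length $a_{i,J}$, and $q_K$ the distribution of $v_K$. On its support,
\begin{equation}\label{E:size}
 -\log q_K=Tn\,h(K)+O(n)\,.
\end{equation}

\emph{Step 2: exact uniformity and dyadic probabilities.} The nonempty sets $L\sub N$ are processed by increasing cardinality. At the end of processing $L$, a word of length $O(n)$, the $L$-\emph{label}, is appended to $v_i$ for each $i\in L$. Under $q$ and under all previously constructed distributions, the new labels are uniform and independent of everything else. Thus \eqref{E:size} stays valid. Starting from $p_\emptyset=1$, distributions $p_K$ of $v_K$ are constructed so that
\begin{itemize}
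\item[(a)] for $i\in K$, the marginal of $p_K$ to $K\sm i$ is $p_{K\sm i}$, and $W_{i,K\sm i}$ is exactly uniform given $v_{K\sm i}$,
\item[(b)] the nonzero values of $p_K$ are powers of two,
\item[(c)] $p_K=(1+o(1))\,q_K\prod_{\emptyset\neq I\sub K}\omega_I$.
\end{itemize}
Here $\omega_I$ is a function of $v_I$ with values in $[\frac12,2]$. It does not involve labels later than the $I$-labels, and its average over any one $I$-label equals one.

To process $L$, fix values of all $W_{i,L\sm i}$, $i\in L$. The $i$-th of them has $w_i=2^{Ta_{i,L\sm i}}$ possible values. Put $w=\prod_{i\in L}w_i$. Let $Z_t$ consist of the values of $\xi_L$ whose names have the prefixes prescribed in slot $t$. Let $r_i$ consist of the labels of $i$ and the unprescribed parts of its $d$ extra words. This is the setting of Section~\ref{S:marg}. By the choice of names, applied to one coordinate after another, $\Delta_K$ is the part of the support of $q_K$ that has the prescribed prefixes, and on it
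\[
 \mu_K=(1+o(1))\,q_K\prod_{i\in K}w_i\,.
\]

Since $W_{i,L\sm i}$ is a part of $W_{i,K\sm i}$, the functions $g_K=p_K/\prod_{i\in L\sm K}w_i$ on $\Delta_K$, $K\subsetneq L$, are consistent by (a). The function
\[
 g^0=w^{-1}\mu_L\prod_{\emptyset\neq I\subsetneq L}\omega_I
\]
has the marginals $w^{-1}\mu_K\prod_{\emptyset\neq I\sub K}\omega_I$. To see this, remove the factors with $I\not\sub K$ in reverse order, each by averaging over a label outside $K$. By (c), these marginals differ from $g_K$ by $o(1)\,w^{-1}\mu_K$. Lemma~\ref{L:marg}(i) supplies an extension of the family $(g_K)$ of the form $(1+o(1))g^0$.

The values of this extension are $2^{-Tnh(L)+O(n)}$. The values of $g_K$ are powers of two and are at least $2^{-Tnh(L)-O(n)}$, because $h(K)+\sum_{i\in L\sm K}h(i|L\sm i)\leq h(L)$. The bound in Lemma~\ref{L:marg}(ii) is $2^{O(n)}$. Hence, that assertion applies to the family $(2^bg_K)$ for a suitable integer $b=Tnh(L)+O(n)$ and changes the extension only by a factor $1+o(1)$. Collecting the results over all prescribed prefixes gives a distribution $p'$ that satisfies (a) for $L$. Its nonzero values are $y2^{-b}$ with integers $1\leq y\leq2^\ell$, where $\ell=O(n)$.

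Append $L$-labels of length $\ell$. At a point where $2^j\leq y<2^{j+1}$, let $\omega_L$ equal $2^{j+1}/y$ if the sum of the $L$-labels belongs to a chosen set of density $y2^{-j}-1$, and $2^j/y$ otherwise. Then $p_L=p'\,\omega_L\,2^{-\ell|L|}$ satisfies (a), (b) and (c).

\emph{Step 3: uniform marginals.} Let $v$ be distributed according to $p_N$. By M\"obius inversion, $-\log p_K=\sum_{\emptyset\neq I\sub K}\alpha_I(v_I)$. The functions $\alpha_I$ are integer by (b), and have oscillation $O(n)$ by (c) and \eqref{E:size}. For each $I$, share among $I$ a random word of length $O(n)$ whose first $\alpha_I(v_I)-\min\alpha_I$ bits vanish and whose other bits are uniform. Let $Y_i$ consist of $v_i$ and the new words of $i$. The probability of a value of $Y_K$ is a fixed power of two times $p_K\prod_{I\sub K}2^{\alpha_I}=1$. Hence $Y_K$ is uniform on $2^{f_0(K)}$ values, where $f_0=Tnh+O(n)$ is integer. Given $v$, the distribution of the new words of $J$ depends only on $v_J$. Therefore $W_{i,J}$ is uniform given $Y_J$.

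\emph{Step 4: completion.} Given $Y_J$ and $W_{i,J}$, enumerate the possible values of $Y_i$ by the words $V_{i,J}$ of length $f_0(i|J)-Ta_{i,J}\leq\delta Tn+O(n)$. Write $Y_i$ as the binary word $(W_{i,\emptyset},V_{i,\emptyset})$, so that every $W_{i,J}$ is a set of its bits. For each $i$ and $J\neq\emptyset$, share $V_{i,J}$ among $J\cup i$, and append the shares to the words.

For $J\neq\emptyset$, let $\Sigma_{i,J}$ consist of $W_{i,J}$, the share of $V_{i,J}$ held by $i$, and the shares held by $i$ of those $V_{j,K}$ for which $K\cup j\not\sub J\cup i$. Given everything held by $J$, these bits are uniform. They determine $W_{i,J}$ and $V_{i,J}$, thus $Y_i$, and thus the remaining shares of $i$. All bits of $i$ together are uniform as well. The resulting code has an entropy function within a constant multiple of $\delta Tn+n$ from $Tnh$. Take $M=Tn$ with $\delta$ small and $T$ large.
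\end{proof}

An element $0\in N$ is called a \emph{reference} for a set function $f$ if $f(0)=f(N\sm0)=f(N)$.

\begin{corollary}\label{C:ref}
If $0$ is a reference for $h$ in Theorem~\ref{T:codes} and $|N|\geq2$, then the codes can be chosen so that $0$ is a reference for their entropy functions.
\end{corollary}

\begin{proof}
Put $P=N\sm0$. An approximating code is modified twice. The words added below have lengths at most $f(N)-f(0)$ or $f(N)-f(P)$, which are negligible compared with $M$.

For $J\sub P$, a union of information sets gives a word $V_J$ that is uniform given $Y_{J\cup0}$ and together with it determines $Y$. Give $V_\emptyset$ to $0$. For each nonempty $J$, give a fresh uniform word $\zeta_J$ to one element $j_J\in J$, and give $V_J+\zeta_J$ to $0$. Now $0$ determines everything, so $\Sigma_{i,J}$ is taken empty when $0\in J$. For $i\in P$ and $0\notin J$, add to $\Sigma_{i,J}$ all new bits of $i$. Add to $\Sigma_{0,J}$ the word $V_J+\zeta_J$, where $\zeta_\emptyset=0$, and all $V_K+\zeta_K$ with $j_K\notin J$. These are information sets.

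Next, share the bits in $\Sigma_{0,P}$ among $P$, and give $0$ copies of all shares but one. The shares are jointly uniform and independent of what $P$ held before. For $i\in P$ and $0\notin J$, add the share of $i$ to $\Sigma_{i,J}$. For $J\neq P$, add to $\Sigma_{0,J}$ copies of $|P\sm J|-1$ shares held outside $J$. Finally, make $\Sigma_{0,P}$ empty. These are again information sets, and $0$ is a reference.
\end{proof}

\section{States with information sets}\label{S:states}

Consider qubits located at the elements of $N$. For binary vectors $a,b$ indexed by the qubits, let $\X^a\Z^b|y\rangle=(-1)^{b\cdot y}|y+a\rangle$. The pair $(a,b)$ is \emph{visible} in a state $\gamma$ if $\langle\gamma|\X^a\Z^b|\gamma\rangle\neq0$. A pair is visible in a tensor product if and only if its parts are visible in the factors.

Sets $\Sigma_{i,J}$ of qubits at $i$ are \emph{information sets} of $\gamma$ if the following holds for every partition of $N$ into $J$, $i$ and $\bar J$. Whenever a visible pair $(a,b)$ vanishes at $\bar J$, the part $a_i$ vanishes on $\Sigma_{i,\bar J}$ and the part $b_i$ vanishes off $\Sigma_{i,J}$, then $a_i=b_i=0$.

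Let $C$ be a code with information sets whose entropy function $f$ has a reference $0$. Let $\gamma_C$ be the uniform superposition of the codewords, and $\tilde\gamma_C$ its image under the Hadamard transform of all qubits. Put
\[
 e_C(I)=f(I)+f(N\sm I)-f(N)\,,\qquad I\sub N\,.
\]
This symmetric function agrees with $f$ on the subsets of $N\sm0$ and on all singletons.

\begin{lemma}\label{L:state}
The Schmidt ranks of $\gamma_C$ and $\tilde\gamma_C$ between $I$ and $N\sm I$ are at most $2^{e_C(I)}$. The two states have information sets $\Sigma_{i,J}$ and $\tilde\Sigma_{i,J}$ such that $|\Sigma_{i,J}|+|\tilde\Sigma_{i,J}|=e_C\up(i|J)$.
\end{lemma}

\begin{proof}
The code has $2^{f(I)}$ projections to $I$. Taking $0\notin I$ bounds the ranks.

Let $(a,b)$ be visible in $\gamma_C$ and vanish as in the definition, for the information sets of the code. Then $a$ is a difference of two codewords. They agree at $\bar J$ and on $\Sigma_{i,\bar J}$, so $a_i=0$. If $0\in J$, then $\Sigma_{i,J}$ is empty and $b_i=0$. Otherwise $a_0=0$, and thus $a=0$ because $0$ is a reference. In this case the expectation of $(-1)^{b\cdot Y}$ is nonzero. As the bits in $\Sigma_{i,J}$ are uniform given $Y_J$, again $b_i=0$.

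The Hadamard transform exchanges $a$ and $b$. Hence $\tilde\Sigma_{i,J}=\Sigma_i\sm\Sigma_{i,\bar J}$ are information sets of $\tilde\gamma_C$. The two cardinalities add up to $f(i|J)+f(i)-f(i|\bar J)=e_C\up(i|J)$.
\end{proof}

For example, the repetition code on a set $A\sub N$ with $|A|\geq2$ gives the GHZ state on $A$. Any element of $A$ is a reference. The function $e_C$, denoted by $\lambda_A$, equals one on the sets that split $A$ and zero elsewhere. A pair $(a,b)$ is visible in the GHZ state if and only if $a$ is constant and $b$ has even weight.

\section{Exact expansions}\label{S:exact}

\begin{theorem}\label{T:exact}
Let $(N,e)$ be an integer polyquantoid, $|N|\geq2$ and $0\in N$. Assume that the restriction of $e$ to the subsets of $N\sm0$ is an interior point of the cone of almost entropic polymatroids. Let $(E,r)$ be the free expansion of $(N,e\up)$. Then for some $\kappa\geq1$ there is a pure state with $\kappa$ qubits at each element of $E$ whose entropy function is $2\kappa\,r\dn$.
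\end{theorem}

Grouping the elements of $E$ into pairs, as in \cite[Lemma~2]{M}, gives the following consequence.

\begin{corollary}
Under the same assumptions, a positive multiple of the free expansion of $(N,e)$ is entropic.
\end{corollary}

The proof of the theorem occupies the rest of this section. Each element of $N$ applies a linear encoder to its part of a large tensor product of the states from Lemma~\ref{L:state}. Schmidt ranks then bound the entropies from above. The encoders are designed so that every basis of $r$ ends up maximally mixed.

\subsection*{Decomposition}

Put $P=N\sm0$. For a small rational $\theta_0>0$, the restriction of $e-\theta_0\sum_{|A|\geq2}\lambda_A$ to $P$ is almost entropic. It extends to an almost entropic polymatroid on $N$ with the reference $0$, by letting $0$ hold a copy of all variables. Approximate it by Corollary~\ref{C:ref}. The functions $\lambda_{A\cup0}$, $\emptyset\neq A\sub P$, restrict to a basis of the set functions on $P$ that vanish at $\emptyset$. Expanding the small rational error in this basis and using symmetry gives
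\begin{equation}\label{E:dec}
 e=\theta\,e_C+\sum_{A\sub N,\ |A|\geq2}\theta_A\lambda_A
\end{equation}
with all coefficients positive and rational.

Put $h=e\up$ and $E=\phi(N)$, so that $|\phi(i)|=2e(i)$. For $x\in E$, let $i(x)$ be the element with $x\in\phi(i(x))$. Owing to the terms with $|A|=2$, the submodular inequality for $h$ is strict on incomparable sets. Hence $h(i|J)>h(i|N\sm i)=0$ when $J\subsetneq N\sm i$.

\subsection*{Stages}

A \emph{stage} is a triple $s=(J_s,L_s,D_s)=(J,L,D)$ with $J\subsetneq L\sub N$ and $D\sub\phi(L\sm J)$ such that
\[
 |D|=h(L)-h(J)\quad\text{and}\quad|D\cap\phi(I)|<h(I)-h(J)\ \text{ for }J\subsetneq I\subsetneq L\,.
\]
The \emph{opposite} triple $\bar s=(N\sm L,\ N\sm J,\ \phi(L\sm J)\sm D)$ is a stage as well, because
\[
 h(N\sm I)-h(N\sm L)=|\phi(L\sm I)|-h(L)+h(I)\,,\qquad I\sub L\,.
\]
It differs from $s$. Let $S$ be the set of all stages, and $S_x$ the set of those with $x\in D_s$.

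\begin{lemma}\label{L:stage}
If $s=(J,L,D)$ and $s'=(J',L',D')$ are different stages, $J\sub J'$ and $L\not\sub J'$, then $D$ has an element outside $\phi(J')\cup D'$.
\end{lemma}

\begin{proof}
Otherwise $D\sm\phi(J')\sub D'\cap\phi(I)$ for $I=(L\cup J')\cap L'$. Then equalities hold throughout in
\[\begin{split}
 |D\sm\phi(J')|&\geq h(L)-h(L\cap J')\geq h(L\cup J')-h(J')\\
 &\geq h(I)-h(J')\geq|D'\cap\phi(I)|\,.
\end{split}\]
The first one gives $L\cap J'=J$ and the second one $J'\sub L$. Thus $J'=J$, $I=L\cap L'$ and $D=D'\cap\phi(I)$. By the fourth one, $I$ is $J$ or $L'$. If $I=J$, then $h(L)=h(J)$ by the third one. This forces $|N\sm J|=1$ and $L=L'=N$, contradicting $I=J$. Hence $L'\sub L$ and $D=D'$. Now $|D\cap\phi(L')|=h(L')-h(J)$ implies $L'=L$, so that $s=s'$.
\end{proof}

\subsection*{The block}

Let $k$ be a large and sufficiently divisible integer. The \emph{block} is the tensor product of $k\theta$ pairs of states $\gamma_C,\tilde\gamma_C$ and of $k\theta_A$ analogous pairs for the repetition code on each $A$. These states are its \emph{factors}. Put
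\[
 c_x=\sum_{s\in S_x}|D_s|\,,\qquad n_x=k+1-c_x\,,\qquad x\in E\,.
\]

Consider the quadruples $(s';s,x,y)$ in which $s,s'\in S_y$, $x\in D_s$ and $(s',y)\neq(s,x)$. For each of them, reserve its own factor of the block that is a GHZ state on $N\sm J_{s'}$. This set has at least two elements because $D_{s'}$ is nonempty. The factor is called a \emph{mask owned by} $s'$. A stage $s'$ owns $\sum_{y\in D_{s'}}(c_y-1)$ masks, a number independent of $k$.

\begin{lemma}\label{L:lists}
For a suitable $k$ there are sets $Q_s$, $s\in S$, of qubits of the block with the following properties.

(i) $Q_s$ is partitioned into lists $Q_{s,x}$, $x\in D_s$, of $n_x\geq1$ qubits located at $i(x)$.

(ii) $Q_{s,x}$ contains no qubit of a mask owned by a stage from $S_x$.

(iii) Let $(a,b)$ be visible in a factor and vanish outside $L_s$. Assume that $a$ vanishes on $Q_{\bar s}$, and that the part of $b$ at $L_s\sm J_s$ vanishes off $Q_s$. Then $b$ vanishes outside $J_s$. So does $a$, unless the factor is a mask owned by $\bar s$.
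\end{lemma}

\begin{proof}
The sets for $s=(J,L,D)$ and $\bar s$ are constructed together. An ordering $i_1,\dots,i_l$ of $L\sm J$ \emph{selects} in a factor, for $s$, the information sets of the elements $i_j$ given $J\cup\{i_1,\dots,i_{j-1}\}$. For $\bar s$ it selects those given $(N\sm L)\cup\{i_{j+1},\dots,i_l\}$. Such selections satisfy (iii) without the exception. This follows from the definition of information sets, applied to $i_l,\dots,i_1$ for $s$ and in the reverse order for $\bar s$. By Lemma~\ref{L:state}, if the two factors of each pair use the same ordering, then $k|D|$ qubits are selected for $s$ in total. Also, the numbers selected at $i$ for $s$ and for $\bar s$ add up to $k|\phi(i)|$.

In a GHZ factor on $A$, one qubit is selected for $s$ if $A$ avoids $J$ and meets $L$, and none otherwise. This selection may be moved to any qubit of the factor in $L\sm J$, independently of the selection for $\bar s$. Indeed, $b$ has even weight, so it cannot be supported on that one qubit. The vector $a$ is constant, so it vanishes if $A\not\sub L$ or if a qubit is selected for $\bar s$. In the remaining case $A\sub J$. Thus (iii) persists.

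Take a small rational $\eta>0$. For each two-element set $A\sub L\sm J$, set aside $\eta k$ pairs of factors that are not masks. Both factors of such a pair are GHZ states. Let half of them select each element of $A$, both for $s$ and for $\bar s$. The other pairs correspond to the polymatroid $h_1=h-\eta\sum_A\lambda_A\up$, summing over these sets $A$. The strict inequalities in the definition of a stage imply that the vector
\[
 \big(|D\cap\phi(i)|-\eta(l-1)\big)_{i\in L\sm J}
\]
belongs to the base polytope of $I\mapsto h_1(J\cup I)-h_1(J)$. By \cite{Edm}, it is a convex combination of the vectors of increments of $h_1$ along the orderings. Distribute the remaining pairs of each kind among the orderings in these proportions, up to rounding. Then $k|D\cap\phi(i)|+O(1)$ qubits are selected at $i$ for $s$, and $k|D_{\bar s}\cap\phi(i)|+O(1)$ for $\bar s$, as $k\to\infty$.

The following changes are made for $s$, and likewise for $\bar s$. Cancel the selection for $s$ in the masks owned by $s$. This accounts for the exception in (iii) and leaves exactly $\sum_{x\in D}n_x$ selected qubits. If a qubit is selected in a mask owned by $s'\neq s$, then $J\sub J_{s'}$ and $L\not\sub J_{s'}$. Lemma~\ref{L:stage} gives $x\in D$ outside $\phi(J_{s'})\cup D_{s'}$. Move the selection to $i(x)$ and put the qubit into the list $Q_{s,x}$. The numbers of selected qubits now differ from the required numbers $\sum_{x\in D\cap\phi(i)}n_x$ by a bounded vector with zero sum. For large $k$, it is removed by moving selections in the factors set aside. The lists are then filled arbitrarily.
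\end{proof}

\subsection*{The encoder}

Let $\Omega=\{1,\dots,m\}^S$, where $m$ is so large that $(1-1/m)^{|S|}\geq1-1/n_x$ for all $x$. Let $\Gamma$ be the tensor product of blocks indexed by $t\in\Omega$. The bit carried by the qubit $q$ of the block $t$ is denoted by $\xi(t,q)$. Each $x\in E$ receives \emph{outputs} of two kinds. They are linear forms over $\mathbb F_2$ in the bits located at $i(x)$.

\emph{Sums.} Let $q_{s,x,j}$ be the $j$-th qubit of $Q_{s,x}$, and $1_s$ the unit vector in the direction $s$. Choose $(n_x-1)|\Omega|$ pairs $(p,j)$ with $p\in\{2,\dots,m\}^S$ and $1\leq j\leq n_x$. For each of them, $x$ receives
\[
 \sum_{s\in S_x}\xi(p-1_s,\,q_{s,x,j})\,.
\]
For each $s\in S_x$, exactly $|\Omega|$ of the bits $\xi(t,q)$ with $q\in Q_{s,x}$ are not the $s$-term of any sum. Index these \emph{leftover} bits by $\tau\in\Omega$.

\emph{Registers.} For $s\in S$, $x,y\in D_s$ and $\tau\in\Omega$, the element $y$ receives a register $R(s,x,y,\tau)$. Initially it is zero if $y\neq x$, and it is the leftover bit of $Q_{s,x}$ with the index $\tau$ if $y=x$. Then the mask $(s';s,x,y)$ of the block $\tau$ contributes as follows. Its bit at $i(y)$ is added to $R(s,x,y,\tau)$. If $J_s\sub J_{s'}$, its bit at $i(y')$ is also added to $R(s,x,y',\tau)$. Here $y'=x$ when $s'=s$. When $s'\neq s$, it is a fixed element of $D_s$ outside $\phi(J_{s'})\cup D_{s'}$. Such an element exists by Lemma~\ref{L:stage}, because $i(y)\in L_s\sm J_{s'}$.

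Each $x$ receives $(n_x-1+c_x)|\Omega|=k|\Omega|$ outputs. Denote this number by $\kappa$, and the linear map from the bits to all outputs by $\Lambda$.

For $q\in Q_{s,x}$, let $F_s(t,q)$ be the sum of $x$ whose $s$-term is $\xi(t,q)$. If this bit is the leftover with the index $\tau$, let instead $F_s(t,q)=\sum_{y\in D_s}R(s,x,y,\tau)$. In both cases the form is a combination of outputs of $D_s$. Write $F_s=F'_s+F''_s$, where $F''_s$ collects the contributions of masks just described. Two properties are needed.
\begin{itemize}
\item[(A)] $F'_s(t,q)$ equals $\xi(t,q)$ plus bits of blocks $t'$ with $t'_s-t'_{\bar s}=t_s-t_{\bar s}+1$. These bits are located in $L_s\sm J_s$ and are not in masks owned by $s$.
\item[(B)] $F''_s(t,q)$ is a sum of bits located in $J_s$ and of forms $\xi(\tau,q')+\xi(\tau,q'')$ with $q',q''$ in the same mask.
\end{itemize}
Property (A) follows from Lemma~\ref{L:lists}(ii) and from $\bar s\notin S_x$ for $x\in D_s$. As for (B), a mask owned by $s'$ contributes twice unless $J_s\not\sub J_{s'}$. In the latter case it has a qubit in $J_s$, whose bit can be added twice to the form.

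\begin{lemma}\label{L:basis}
Let $B$ be a basis of $(E,r)$. Let $\beta$ and $\Lambda a$ be vectors indexed by the outputs that vanish outside $B$. If $(a,\Lambda^{\!\top}\beta)$ is visible in $\Gamma$, then $a=0$ and $\beta=0$.
\end{lemma}

\begin{proof}
The basis satisfies $|B\cap\phi(I)|\leq h(I)$ for all $I$, with equality for $\emptyset$ and $N$. Take a maximal chain of sets for which equality holds. Consecutive members $J\subsetneq L$ of the chain define a stage $s=(J,L,D)$ with $D=B\cap\phi(L\sm J)$. Descending along the chain, assume that $a$ vanishes outside $L$ and $\beta$ outside $\phi(L)$. It suffices to derive the same for $J$. Put $b=\Lambda^{\!\top}\beta$, which vanishes outside $L$.

Consider a mask owned by $s$, in any block. It has no qubit in $J$, and $b$ has even weight on it. It meets no list of an element of $D$. Hence it enters the outputs of $D$ only through its own contributions to registers. The masks $(s;s_1,x,y)$ with $s_1\neq s$ show that $\beta$ vanishes on all registers $R(s_1,x,y,\tau)$ with $y\in D$. The masks $(s;s,x,y)$ show that the value of $\beta$ on $R(s,x,y,\tau)$ does not depend on $y$. Therefore the part of $b$ at $L\sm J$, viewed as a linear form, is
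\[
 \sum_{t\in\Omega}\sum_{q\in Q_s}\beta(t,q)\,F_s(t,q)\,,
\]
and $\beta$ vanishes on $D$ if all coefficients $\beta(t,q)$ do. Adding a vector of even weight to $b$ on a mask preserves visibility. By (B), there is thus a visible pair $(a,b')$ such that $b'$ vanishes outside $L$ and its part at $L\sm J$ is $\sum\beta(t,q)F'_s(t,q)$.

The set $D_{\bar s}$ is disjoint from $B$, so its outputs vanish at $a$. Hence all forms $F_{\bar s}(t,q)$ vanish at $a$. The vector $a$ is constant on each mask and vanishes at $J_{\bar s}=N\sm L$. By (B), all forms $F'_{\bar s}(t,q)$ vanish at $a$.

Now use induction on the level $t_s-t_{\bar s}$ of a block $t$. The assertion is that $\beta(t,\cdot)=0$, and that $a$ vanishes in this block outside $J$, except possibly on masks owned by $\bar s$. Assume it for all lower levels. Property (A) for $\bar s$ shows that $a$ vanishes on $Q_{\bar s}$ in the block $t$. Property (A) for $s$ shows that the part of $b'$ at $L\sm J$ in this block is $\beta(t,\cdot)$, supported on $Q_s$. Lemma~\ref{L:lists}(iii), applied to each factor, gives the assertion for $t$.

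It remains to treat a mask $(\bar s;s_1,x,y)$ in a block $\tau$. Its bit at $i(y)$ is the only term of $R(s_1,x,y,\tau)$ that comes from a mask owned by $\bar s$. This register belongs to $y\in D_{\bar s}$ and vanishes at $a$. Hence $a$ vanishes on that bit, and thus on the whole mask.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:exact}]
Write $\Gamma=\sum_\xi\Gamma(\xi)|\xi\rangle$ and put $\Phi=\sum_\xi\Gamma(\xi)|\Lambda\xi\rangle$. Then
\[
 \langle\Phi|\X^\alpha\Z^\beta|\Phi\rangle=\sum_{a\colon\Lambda a=\alpha}\langle\Gamma|\X^a\Z^{\Lambda^{\!\top}\beta}|\Gamma\rangle\,.
\]
Let $\alpha$ and $\beta$ vanish outside a basis $B$. By Lemma~\ref{L:basis}, the sum equals one for $\alpha=\beta=0$ and zero otherwise. Hence $\Phi$ is a unit vector and its reduction to every basis is maximally mixed.

The vector $\Phi$ is the image of $\Gamma$ under a tensor product of linear maps, one for each $i\in N$. Such maps do not increase Schmidt ranks. By Lemma~\ref{L:state} and \eqref{E:dec}, the entropy function $e_\Phi$ satisfies $e_\Phi(\phi(J))\leq2\kappa\,e(J)$.

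Put $r_1(K)=e_\Phi(K)/(2\kappa)+|K|/2$. Adding an element to $K$ increases $r_1$ by a number between zero and one. On independent sets $r_1(K)=|K|$, so $r_1\geq r$. On the other hand,
\[
 r_1(K)\leq r_1(\phi(J))+|K\sm\phi(J)|\leq h(J)+|K\sm\phi(J)|\,,\qquad J\sub N\,,
\]
so $r_1\leq r$. Thus $e_\Phi=2\kappa\,r\dn$.
\end{proof}

\section{Ideal secret sharing}\label{S:sss}

An element $z$ of a connected matroid $(E,r)$ defines an access structure on $E\sm z$. A set $K$ is authorized in it when $r(K\cup z)=r(K)$. Stabilizer schemes are understood to use qudits of one prime dimension, and they may discard some of the encoded qudits.

Two published results are needed. By Kaced \cite{Kac}, see also \cite[Section~4]{Cs}, there is an entropic polymatroid $(P,g)$ whose dual
\[
 g^\perp(I)=g(P\sm I)-g(P)+\sum_{i\in I}g(i)\,,\qquad I\sub P\,,
\]
is not almost entropic. The second result is due to Blakley and Kabatianski, see \cite[Claims~1, 5 and Theorem~18]{Cs}. Let a polymatroid $(E,h)$ satisfy $h(z)=1$ and $h(x)\leq1$ for all $x$. If $h(z|K)$ is zero on the authorized sets of the above access structure and one on the others, then $h=r$.

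\begin{theorem}\label{T:main}
There exist a connected selfdual matroid $(E,r)$ that is not almost entropic, an integer $\kappa\geq1$ and $\varepsilon>0$ such that the access structure defined by any $z\in E$ has the following properties.

(i) It has a perfect pure-state quantum scheme in which the secret and each share consist of $\kappa$ qubits.

(ii) Let $(Y_x)_{x\in E}$ be finite-valued random variables with $H(Y_z)>0$. Assume that $H(Y_z|Y_K)\leq\varepsilon H(Y_z)$ for the authorized sets $K$ and $H(Y_z|Y_K)\geq(1-\varepsilon)H(Y_z)$ for the others. Then $H(Y_x)>(1+\varepsilon)H(Y_z)$ for some $x$.

(iii) In each of its perfect stabilizer schemes, some share has more than $1+\varepsilon$ times as many qudits as the secret.
\end{theorem}

\begin{proof}
The almost entropic cone on $P$ is closed and convex. It has interior points, since it contains the basis used to derive \eqref{E:dec}. Hence Kaced's polymatroid can be moved to a rational interior point whose dual stays outside the cone, and then scaled to an integer point $g$. Put $N=P\cup0$ and extend $g$ by $e(I)=e(N\sm I)=g(I)$, $I\sub P$. This is a polyquantoid, being a limit of entropy functions of purified distributions.

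Let $(E,r)$ be the free expansion of $e\up$. It is selfdual by \cite[Lemma~3]{M}. By \eqref{E:dec},
\[
 r(K)+r(E\sm K)-r(E)=2r\dn(K)=\min_{J\sub N}\big[2e(J)+|K\vartriangle\phi(J)|\big]
\]
is positive for $\emptyset\neq K\neq E$, so the matroid is connected. For $I\sub P$,
\[
 r(\phi(I\cup0))-r(\phi(0))=e\up(I\cup0)-e\up(0)=g^\perp(I)\,.
\]
Grouping and conditioning preserve almost entropic polymatroids. Therefore $r$ is not almost entropic.

The state of Theorem~\ref{T:exact} is maximally mixed at $z$. It thus arises from a maximally entangled state by an isometry that encodes $\kappa$ qubits into the shares $E\sm z$. The mutual information of $z$ and $K$ is $2\kappa[1-r(z|K)]$. If $K$ is not authorized, it vanishes, and the state of $K$ does not depend on the secret. If $K$ is authorized, then by purity the remaining shares have zero mutual information with $z$. This is the condition for exact recovery from $K$, see \cite{CGL}. Assertion (i) follows.

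Suppose that (ii) fails for some $z$ and arbitrarily small $\varepsilon$. The entropy functions of the counterexamples, divided by $H(Y_z)$, are bounded. Their limit point is almost entropic and equals $r$ by the result of Blakley and Kabatianski. This is a contradiction.

In a stabilizer scheme, encode one half of a maximally entangled state, give the other half to $z$ and keep the discarded qudits as a further party. The result is a pure stabilizer state. Let $Y$ be a uniform element of its stabilizer group, disregarding phases. The Shannon entropy of $Y_K$ equals the von Neumann entropy of $K$ plus the logarithm of the dimension of $K$, see \cite{GW,LMRW}. Hence the classical and quantum mutual informations coincide. Moreover, $H(Y_x)$ is at most twice the logarithm of the dimension of $x$, with equality for $z$. Thus $Y$ is a perfect classical scheme, and (iii) follows from (ii).
\end{proof}

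\begin{remark}
The construction applies to every integer interior point $g$. With $z\in\phi(0)$, the groups of shares $\phi(i)$, $i\in P$, have the entropy function $2\kappa g$. Hence, up to scaling and limits, every Shannon entropy function appears among groups of shares of ideal quantum schemes.
\end{remark}

\section{Discussion}\label{S:disc}

Perfect quantum schemes originate in \cite{CGL}. Sarvepalli and Raussendorf \cite{SR} constructed ideal ones from representable selfdual matroids, and Mat\'u\v s \cite{M} proved that a selfdual matroid is necessary for pure states. Ideal stabilizer schemes for the Fano and non-Fano structures are studied in \cite{SC}. No access structure with an ideal quantum scheme but without an ideal classical one, or without an ideal stabilizer one, seems to have been known. The advantage found by Matsumoto \cite{Mats} concerns classical secrets and shares of a prescribed size. Theorem~\ref{T:main}(ii) holds for all alphabets.

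Theorem~\ref{T:limit} is the quantum version of \cite[Theorem~4]{M2}. Its proof uses the standard decoupling estimate \cite{ADHW}, and the resulting minimum is akin to the entropy formula for random tensor networks \cite{RTN}. Csirmaz \cite{Cs} combined the classical expansion theorem with Kaced's example to separate an access structure from its dual, in a model that permits errors. Fanizza \cite{Fan} and Sun \cite{Sun} showed that conditional classical inequalities fail for quantum states. The passage from a purified distribution to the dual polymatroid, used in Section~\ref{S:sss}, is \cite[Lemma~1]{Sun}. These results together with Theorem~\ref{T:limit} would give only approximate schemes. Perfect secrecy and exact equality of dimensions come from Theorem~\ref{T:exact}.

Several devices in the proofs have precedents. Type classes serve as uniform models of entropy functions in \cite{CY}. Approximate information sets arise in source polarization \cite{Ari}. The proof of Lemma~\ref{L:marg} is a normed form of the double complex argument behind the nerve theorem, and its rounding uses the octahedra of integral designs \cite{GJ}. Shifted sums that are decoded by peeling occur in zigzag decodable codes \cite{SG}, and a box with one direction for each constraint occurs in interference alignment \cite{CJ}. The masks resemble replicated secret sharing \cite{ISN}.

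The number $\kappa$ in Theorem~\ref{T:main} is very large, and no attempt was made to estimate $\varepsilon$. It is not decided here whether the classical information ratio of ideal quantum access structures can be arbitrarily large, or whether every selfdual structure with an ideal classical scheme has an ideal quantum one.

\end{document}
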